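# Online Prediction over Permutahedron with Few Permutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online prediction of permutations of $n$ objects when the player may randomize over only $k$ permutations at each trial. We determine, up to a constant factor and for every horizon $T$, the least $k$ that allows the optimal regret $O(n^2\sqrt T)$. For any fixed $\gamma>0$ it is constant for $T\le n^{4-\gamma}$, it is $\Theta(\log\log n)$ for $T=n^4$, and it is $\Theta(\log n)$ for $T=n^{4+\gamma}$. The result follows from a tight approximate Carathéodory theorem: $\Theta(\log\log n)$ permutations are necessary and sufficient to approximate every point of the permutahedron within $\ell_1$-distance $1$.

## 1. Introduction

Algorithms for learning permutations usually work with mixtures. They maintain a point of the permutahedron $P_n$, the convex hull of the set $S_n$ of permutation vectors, and convert it into a lottery over permutations. Yasutake, Hatano, Kijima, Takimoto and Takeda [11] perform this conversion with $n$ permutations. We ask how many are really needed.

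Formally, fix $k\ge1$. At each trial $t=1,\dots,T$:

1. The player announces $k$ permutations and their probabilities. Let $q_t\in P_n$ be the mean of this lottery.
2. The adversary sees the lottery and chooses a loss vector $\ell_t\in[0,1]^n$.
3. The player incurs the expected loss $q_t\cdot\ell_t$.

Let $R_k(n,T)$ be the minimax value of the regret

$$\sum_{t=1}^T q_t\cdot\ell_t-\min_{\sigma\in S_n}\sum_{t=1}^T\sigma\cdot\ell_t .$$

In the scheduling interpretation of [11], $\sigma(i)$ is the priority of job $i$ and $\sigma\cdot\ell_t$ is the total waiting time. Our player publishes a short list of schedules each morning and draws one of them.

With no limit on $k$, the optimal regret is $\Theta(n^2\sqrt T)$ [1, 10]; the factor $\sqrt{\log n}$ in the bounds stated in [11] is not needed. So let $k^*(n,T)$ be the least $k$ with $R_k(n,T)\le 2n^2\sqrt T$. Logarithms are to base 2. In this paper, we prove the following.

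| Horizon | $k^*(n,T)$ |
|---|---|
| $T\le n^3$ | $\Theta(1)$ |
| $T=n^{4-\gamma}$, where $2/\log n\le\gamma\le1$ | $\Theta(\log(2/\gamma))$ |
| $T=n^4$ | between $(1.44-o(1))\log\log n$ and $2\log\log n+O(1)$ |
| $T\ge n^4$ | $\Theta(\min\{n,\ \log\log n+\log(T/n^4)\})$ |

These bounds come from a geometric quantity. Let $\delta_k(n)$ be the largest $\ell_1$-distance from a point of $P_n$ to the set of mixtures of at most $k$ permutations. We show that $R_k(n,T)=\Theta(n^2\sqrt T+T\delta_k(n))$, and that $\delta_k(n)$ has two phases. It first decreases like $n^{2^{-\Theta(k)}}$, until it reaches a constant. After that it decreases only geometrically. The constant $1.44\ldots$ is $1/\log\varphi$, where $\varphi$ is the golden ratio.

Several previous results apply to this problem. Exact decompositions [5, 11] use $n$ permutations. General approximate Carathéodory theorems (see [7]) give $\delta_k(n)=O(n^2/\sqrt k)$. The best previous bound we know comes from the theorem of Artstein-Avidan, Falah and Slomka [2] that every point of a zonotope is the midpoint of a vertex and another point of the zonotope. For $P_n$, this property is already visible in the decomposition of [11]. Iterating it gives $\delta_k(n)\le n^22^{-k}$, so error $1$ is reached with about $2\log n$ permutations. We reduce this number exponentially, and our bound is optimal within a factor of $1.39$ as $n\to\infty$.

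A continuous relative of the problem was solved by Mao, Wang and Wang [6], who characterized the laws of sums of three or more dependent uniform variables. That setting corresponds to errors $o(n^2)$, and does not see the finer scales studied here.

## 2. Preliminaries

Let $n\ge2$, $[n]=\{1,\dots,n\}$, $\iota=(1,2,\dots,n)$ and $x_+=\max\{x,0\}$. For $y\in\mathbb R^n$ and $A\subseteq[n]$, define the *slack*

$$s_y(A)=\sum_{i\in A}y_i-\frac{|A|(|A|+1)}2,\qquad s_l(y)=s_y([l]).$$

By Rado's theorem [9], $y\in P_n$ if and only if $s_y([n])=0$ and $s_y(A)\ge0$ for all $A$. Let $\kappa(n,\varepsilon)$ be the least $k$ with $\delta_k(n)\le\varepsilon$. Carathéodory's theorem gives $\kappa(n,\varepsilon)\le n$.

The first lemma is implicit in [11]. The vertex argument in its proof also appears in [8].

**Lemma 1.** *If $p\in P_n$ and $p_1\le\dots\le p_n$, then $2p-\iota\in P_n$. Consequently $\delta_{k+1}(n)\le\delta_k(n)/2$.*

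*Proof.* Within the hyperplane $s_n(p)=0$, the sorted points of $P_n$ are defined by $p_l\le p_{l+1}$ and $s_l(p)\ge0$ for $l\in[n-1]$. Since $s_{l-1}+s_{l+1}-2s_l=p_{l+1}-p_l-1$, the two constraints with index $l$ cannot both be tight. So a vertex of this polytope has exactly one tight constraint for each $l$.

Such a vertex is obtained by averaging $\iota$ over the blocks of a partition into intervals. It equals $(\iota+\sigma)/2$, where $\sigma$ reverses every block. The first claim follows by convexity. For the second, relabel the jobs so that $p$ is sorted, and approximate $2p-\iota$ with $k$ permutations. □

For $\sigma\in S_n$, let $t_l(\sigma)=|\{i\le l:\sigma(i)>l\}|$.

**Lemma 2.**

1. *If $|A|=l$ and $|A\setminus[l]|=t$, then $s_\iota(A)\ge t^2$. In particular $s_l(\sigma)\ge t_l(\sigma)^2$.*
2. *If $\|\sigma-\iota\|_\infty\le\Delta$ for an integer $\Delta$, then $s_l(\sigma)\le\Delta^2$.*
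3. *For $0\le a<b\le n$,*
$$\sum_{a<i\le b}|\sigma(i)-i|\le 2\sum_{a<l<b}t_l(\sigma)+s_a(\sigma)+s_b(\sigma).$$

*Proof.* We have $s_l(\sigma)=s_\iota(\sigma([l]))$ and

$$s_\iota(A)=\sum_{v\in A\setminus[l]}(v-l)+\sum_{v\in[l]\setminus A}(l-v).$$

The two sums are at least $t(t+1)/2$ and $t(t-1)/2$, which gives part 1. In part 2, with $A=\sigma([l])$, they are at most $\Delta(\Delta+1)/2$ and $\Delta(\Delta-1)/2$.

For part 3, the cut between $l$ and $l+1$ is crossed by $2t_l(\sigma)$ jobs. By the displayed formula, the distance that the jobs $i\le b$ travel beyond $b$ is at most $s_b(\sigma)$ in total. Symmetrically, the jobs $i>a$ travel at most $s_a(\sigma)$ below $a+1$. □

We also use the following classical theorem, whose proof is a polynomial-time exchange procedure.

**Theorem 1 (M. Hall [4]).** *If $z_1,\dots,z_d\in\mathbb Z_d$ have sum $0$, then there are two enumerations $(a_i)$ and $(c_i)$ of $\mathbb Z_d$ with $z_i=a_i+c_i$ for all $i$.*

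## 3. Algorithm

In this section, we give the algorithm SparseDecomposition and bound the regret of a player who uses it.

### 3.1 Main Structure

The player runs online gradient descent [12] on $P_n$, starting from the center. This produces points $p_t$ with regret at most $n^2\sqrt T$, because the Euclidean radius of $P_n$ is at most $n^{3/2}$ and $\|\ell_t\|_2\le\sqrt n$. The player announces a mixture $q_t$ of $k$ permutations close to $p_t$. The two vectors have the same sum, so $(q_t-p_t)\cdot\ell_t\le\|q_t-p_t\|_1/2$. Hence

$$R_k(n,T)\le n^2\sqrt T+T\delta_k(n)/2. \tag{1}$$

The mixture is computed as in Fig. 1. The algorithm expands all coordinates of $p$ simultaneously in a mixed radix. Each digit is the sum of two permutations, and the integer part uses a constant number of further permutations. The digit permutations stay close to $\iota$, which keeps the integer part close to $P_n$. This allows each radix to be nearly the square of the previous one.

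> **Fig. 1: SparseDecomposition**
>
> **Input:** $p\in P_n$ with $p_1\le\dots\le p_n$, and an integer $j\ge0$.
>
> 1. Let $b=\max\{4,\lceil n^{2^{-j}}\rceil\}$ and $Q_0=m_0=1$. For $r\in[j]$, let $d_r=2b^{2^{r-1}}$, $Q_r=d_rQ_{r-1}$ and $m_r=d_rm_{r-1}+2$. Let $\beta=\sum_{r=1}^j2/Q_r$.
> 2. Round each coordinate of $m_jp$ up or down, preserving the sum. Call the result $z^{(j)}$.
> 3. For $r=j,\dots,1$, apply Lemma 3 to $z^{(r)}$ with $d=d_r$. This gives $\sigma_r$, $\tau_r$ and $z^{(r-1)}$.
> 4. Move $z^{(0)}$ to an integer point $q\in P_n$ by Lemma 4. Write $q$ as an average of $10^4$ permutations by Lemma 6.
> 5. **Output** the mixture $\dfrac1{1+\beta}\Big(q+\sum_{r=1}^j\dfrac{\sigma_r+\tau_r}{Q_r}\Big)$.

### 3.2 Digit Extraction

**Lemma 3.** *Let $d\ge2$ and $m$ be integers, and let $z\in\mathbb Z^n$ have sum $(dm+2)n(n+1)/2$. Then there are $\sigma,\tau\in S_n$ and a vector $z'\in\mathbb Z^n$ with sum $mn(n+1)/2$ such that*

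$$\|\sigma-\iota\|_\infty\le 2d,\qquad\|\tau-\iota\|_\infty\le2d,\qquad\|z-\sigma-\tau-dz'\|_1\le2d^2.$$

*Proof.* Let $g=\lfloor n/d\rfloor$ and split $[gd]$ into $g$ consecutive blocks of length $d$. Both permutations fix the jobs $i>gd$. Call the last job $ld$ of block $l$ *special*.

Put $\theta_1=0$ and treat the blocks in order. In block $l$, apply Theorem 1 to the residues $z_i$ of the non-special jobs, together with one more residue that makes the sum zero. This gives enumerations $(a_i)$ and $(c_i)$ of $\mathbb Z_d$, indexed by the block, with $a_i+c_i\equiv z_i$ for every non-special $i$. By adding a constant to every $c_i$ and subtracting it from every $a_i$, we may assume $c_{ld}=\theta_l$. Put $\theta_{l+1}=z_{ld}-a_{ld}\in\mathbb Z_d$.

Let $\sigma(i)$ be the position in the block of $i$ that is congruent to $a_i$. To define $\tau$, give each job a *class*. A non-special job $i$ has class $c_i$. Job $ld$ has class $\theta_{l+1}$ if $l<g$, and class $\theta_1$ if $l=g$.

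The changes at the special jobs telescope. So each class occurs between $l-1$ and $l+1$ times in the first $l$ blocks, and exactly $g$ times in all. Let $\tau$ send the $r$-th job of class $c$ to the position congruent to $c$ in block $r$. A job in block $l$ is sent to block $l-1$, $l$ or $l+1$. This proves the bounds on the displacements.

We now have $\sigma(i)+\tau(i)\equiv z_i\pmod d$ for all $i<gd$, hence for all but at most $d$ jobs. Let $z'_i=\lfloor(z_i-\sigma(i)-\tau(i))/d\rfloor$. The remainders have a total $u<d^2$, and $d$ divides $u$ by the assumption on the sum of $z$. Add $u/d$ to $z'_n$. Then $z'$ has the required sum, and the error is at most $2u$. □

The integer part left after all digits are extracted may lie slightly outside $P_n$. It is moved back as follows.

**Lemma 4.** *Let $y\in\mathbb Z^n$ satisfy $s_y([n])=0$, and let $X=-\min_As_y(A)$. Then some integer point $q\in P_n$ has $\|q-y\|_1\le2X$.*

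*Proof.* Suppose $X\ge1$. Let $i^*$ and $l^*$ index a smallest and a largest coordinate of $y$. It suffices to show that moving one unit from $l^*$ to $i^*$ decreases $X$.

Let $A$ be any minimizer. It is nonempty and proper. Comparing $A$ with $A\setminus\{i\}$ and $A\cup\{l\}$ gives $y_i\le|A|<y_l$ for $i\in A$ and $l\notin A$. So $A$ contains $i^*$ and omits $l^*$, and its slack increases by one.

The mean of $y$ is below $(|A|+1)/2$ on $A$ and above $(n+|A|+1)/2$ off $A$. Hence $y_{l^*}-y_{i^*}\ge2$. The only sets whose slack decreases contain $l^*$ and omit $i^*$. Exchanging these two elements shows that such a set had slack at least $-X+2$. So all slacks are at least $-X+1$ after the move. □

### 3.3 Decomposition of the Integer Part

Step 4 needs an auxiliary fact: an integer point of $P_n$ is a mixture of a bounded number of permutations. The bound affects only an additive constant in our results, and we do not optimize it.

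**Lemma 5.** *Let $q\in P_n\cap\mathbb Z^n$. There is a family of pairs of elements of $[n]$, consisting of one pair with midpoint $q_i$ for each job $i$ and $c(x)\le4999$ further "helper" pairs with midpoint $x$ for each $x\in[n]$, in which every $x\in[n]$ occurs exactly $2+2c(x)$ times.*

We create the pairs in order of their midpoints $x$, as in Fig. 2. At any moment, $\mathrm{load}(v)$ is the number of occurrences of $v$ so far, and $\mathrm{cap}(v)=2+2c(v)$ for the current value of $c(v)$.

A position $h\in[x-1]$ has $\mathrm{cap}(h)-\mathrm{load}(h)$ *holes*. It is *usable* if it has a hole and $\mathrm{load}(2x-h)<8000$. To *form a pair* means to create $(h,2x-h)$ for the smallest usable $h$. A job is *waiting* if $q_i=x$ and it has no pair yet. Put

$$W=\mathrm{load}(x)-\mathrm{cap}(x)+2\,(\text{number of waiting jobs}).$$

> **Fig. 2: Sweep**
>
> For $x=1,\dots,n$:
>
> (a) While $W>0$, form a pair. Give it to a waiting job if there is one, and otherwise make it a helper.
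>
> (b) Give the pair $(x,x)$ to each job that is still waiting.
>
> (c) Repeat 999 times: if some position is usable, form a pair and make it a helper.

*Proof of Lemma 5.* Positions to the right of $x$ always have load at most $8000$. So (a) creates at most $4000$ helpers, and $c(x)\le4999$. Initially $W\ge-2$, and each iteration of (a) lowers $W$ by 2. Hence $0\le\mathrm{cap}(x)-\mathrm{load}(x)\le2$ after (b), and no position ever has more than $2000$ holes. We must show that (a) always finds a usable position, and that no hole remains at the end.

*Two identities.* Define

$$G(x)=2\sum_{v=1}^n(x-v)_+-2\sum_{i=1}^n(x-q_i)_+,\qquad \rho(x)=\min_{A\subseteq[n]}\sqrt{(x-\tfrac12-|A|)^2+2s_q(A)}.$$

The function $\rho$ is the distance from $(x,0)$ to a finite set in the plane, so it is 1-Lipschitz. The expression under the root equals $(x-\frac12)^2-2\sum_{i\in A}(x-q_i)$, which is minimized by $A=\{i:q_i\le x\}$. Let $a$ be the size of this set. For integers $1\le x\le n+1$ we obtain

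$$G(x)=\rho(x)^2-\tfrac14,\qquad \rho(x)\ge|x-\tfrac12-a|.$$

In particular $G(x)\ge0$.

At any moment of step $x$, let $H$ be the number of holes and let $E=\sum_{v>x}\mathrm{load}(v)$. Then

$$G(x)=\sum_{\text{holes }h}(x-h)+\sum_{v>x}\mathrm{load}(v)(v-x), \tag{2}$$

$$H-E-W=2(x-a)=G(x+1)-G(x). \tag{3}$$

Indeed, both sides of (2) equal $\sum_{v=1}^{x-1}\mathrm{cap}(v)(x-v)-\sum_v\mathrm{load}(v)(x-v)$, because a helper contributes equally to the two sums. Similarly, (3) follows by evaluating $\sum_{v=1}^{x}\mathrm{cap}(v)-\sum_v\mathrm{load}(v)$ in two ways.

*Locality.* Suppose that the algorithm has reached step $x$. We claim that every hole, and every loaded position to the right of $x$, is within distance $D(x)=\max\{1,\rho(x)/4\}$ of $x$.

Let $h\le x-2$ still have a hole. Let $H_0$ and $E_0$ be the values of $H$ and $E$ at the start of step $h+1$, and let $\rho_0=\rho(h+1)$. By (2) and the bounds $2000$ and $8000$ per position, both $H_0^2/4000$ and $E_0^2/16000$ are at most $\rho_0^2$. So $H_0\le64\rho_0$ and $E_0\le127\rho_0$. Each step $x'$ with $h<x'<x$ is of one of two types.

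- Position $h$ is usable throughout (c). Then 999 holes at positions at most $h$ are filled. There are at most $H_0/999$ such steps.
- Position $2x'-h$ has load $8000$ at the end of the step. The pairs ending there have midpoints at most $x'$, so their left members are at most $h$. Each of them was either counted in $E_0$ or filled one of the $H_0$ holes. Different steps $x'$ give different pairs, so there are at most $(H_0+E_0)/8000$ such steps.

Therefore $1\le x-h-1\le\rho_0/10$. This gives $x-h\le\rho_0/5\le(\rho(x)+x-h)/5$, that is, $x-h\le\rho(x)/4$. This proves the claim for holes. A position loaded at a step $x'\le x$ is then at most $x'+D(x')\le x+D(x)$, which proves the rest.

*Step (a) never fails.* Suppose $W>0$, and write $\rho=\rho(x)$.

If $\rho\ge4$, then (2) and locality give $H+E\ge4\rho-1$. Also, (3) gives $H-E\ge2-2\rho$. Hence $H\ge\rho$ and $E\le3H$. At least $H/2000$ positions have holes, and at most $E/8000<H/2000$ positions to the right of $x$ have load $8000$. So some position is usable.

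If $\rho<4$, then $E\le G(x)<16$, so every position with a hole is usable. Suppose $H=0$. Locality and (2) give $G(x)=E$. Then (3) gives $G(x+1)=-W<0$, a contradiction.

Finally, (2) also holds at $x=n+1$, where $G(n+1)=0$. So no hole remains. The total load equals the total capacity of $[n]$, so no position outside $[n]$ has been used. □

**Lemma 6.** *Every $q\in P_n\cap\mathbb Z^n$ is an average of $10^4$ permutations.*

*Proof.* Let $m\ge2$ and $z\in mP_n$. By Lemma 1, $z=\frac m2\pi+\frac m2p'$ for some $\pi\in S_n$ and $p'\in P_n$. Hence $z-\pi\in(m-1)P_n$. Repeating this, we can write

$$5000\,q=q'+\pi_1+\dots+\pi_{4999},\qquad q'\in P_n\cap\mathbb Z^n.$$

Apply Lemma 5 to $q'$, and add helpers $(x,x)$ until every $x$ has exactly 4999 helpers. Give job $i$ its own pair and, for each $r$, the $r$-th helper with midpoint $\pi_r(i)$. Then job $i$ holds $10^4$ positions with sum $10^4q_i$, and every position is held $10^4$ times.

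By König's theorem, this regular bipartite multigraph splits into $10^4$ perfect matchings, which are the required permutations. (The same regrouping is used in [3].) □

### 3.4 Main Result

**Theorem 2.** *For all integers $j,h\ge0$ and $k=10010+2j+h$,*

$$\delta_k(n)\le2^{-h}\,n^{2^{-j}}.$$

*Proof.* We analyze Fig. 1. Since $Q_r=2^rb^{2^r-1}$ and $d_r\ge8$,

$$\frac n{Q_j}\le b,\qquad\sum_r\frac{d_r^2}{Q_r}\le4b,\qquad\sum_r\frac{d_r}{Q_r}\le\frac87,\qquad\beta\le\frac12 .$$

Each $z^{(r)}$ has sum $m_rn(n+1)/2$, so Lemma 3 applies in Step 3. Put $y=z^{(0)}$. Since $m_j/Q_j=1+\beta$, telescoping the vectors $z^{(r)}/Q_r$ gives

$$(1+\beta)p=y+\sum_r\frac{\sigma_r+\tau_r}{Q_r}+e,\qquad\|e\|_1\le\frac n{Q_j}+\sum_r\frac{2d_r^2}{Q_r}\le9b. \tag{4}$$

We rewrite this as

$$y=v-\sum_r\frac{(\sigma_r-\iota)+(\tau_r-\iota)}{Q_r}-e,\qquad v=\frac{1+\beta}2(2p-\iota)+\frac{1-\beta}2\,\iota .$$

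Let $|A|=l$ and $|A\setminus[l]|=t$. Lemmas 1 and 2(1) give $s_v(A)\ge t^2/4$. The sets $A$ and $[l]$ differ in $2t$ elements. So by Lemma 2(2), the sum of $\sigma_r-\iota$ over $A$ is at most $4d_r^2+4td_r$, and the same holds for $\tau_r$. Therefore

$$s_y(A)\ge\frac{t^2}4-10t-32b-9b\ge-100-41b\ge-66b.$$

Lemma 4 gives $\|q-y\|_1\le132b$. By (4), the output is within distance $141b\le2^{10}n^{2^{-j}}$ of $p$. It uses $10^4+2j$ permutations. Applying Lemma 1 another $10+h$ times completes the proof. □

There is no need to take $j>\lceil\log\log n\rceil$. In this range the construction uses a number of arithmetic operations polynomial in $n$ and $h$. Together with (1), it gives the regret bound.

**Corollary 3.** *With $10010+2j+h$ permutations per trial, the player can guarantee regret at most*

$$n^2\sqrt T+2^{-h-1}n^{2^{-j}}T.$$

## 4. Lower Bound

We first show that no player can avoid the approximation error.

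**Theorem 4.** *We have $R_k(n,T)\ge T\delta_k(n)/2$, and $R_k(n,T)=\Theta(n^2\sqrt T+T\delta_k(n))$.*

*Proof.* Let $p\in P_n$ be at distance $\delta_k(n)$ from the mixtures of $k$ permutations. The adversary takes $\ell_t$ to be the indicator vector of $\{i:q_{t,i}>p_i\}$. Then $(q_t-p)\cdot\ell_t=\|q_t-p\|_1/2\ge\delta_k(n)/2$. The best permutation does at least as well as $p$, which proves the first claim.

For the standard bound $\Omega(n^2\sqrt T)$, let all losses be independent fair bits, and let $L=\sum_t\ell_t$. We have

$$\min_\sigma\sigma\cdot L=\frac{n+1}2\sum_iL_i-\frac12\sum_{i<i'}|L_i-L_{i'}|.$$

So every player has expected regret $\frac12\binom n2\mathbb E|L_1-L_2|=\Omega(n^2\sqrt T)$. The upper bound is (1). □

To bound $\delta_k(n)$ from below, we use a face of $P_n$ that is a cube. Let $N=\lfloor n/2\rfloor$. For $x\in[0,1]^N$, obtain $p(x)\in P_n$ from $\iota$ by adding $x_i$ to coordinate $2i-1$ and subtracting it from coordinate $2i$. Then $s_l(p(x))\le1$ for all $l$, and $s_l(p(x))=0$ for even $l$.

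Slacks are affine and are nonnegative on $P_n$. So if a mixture $\sum_j\lambda_j\sigma_j$ is within distance $\varepsilon$ of $p(x)$, then

$$\lambda_j\,s_l(\sigma_j)\le s_l(p(x))+\varepsilon\qquad\text{for all }j\text{ and }l. \tag{5}$$

Thus a permutation with large weight can move most jobs only a short distance.

The next proof combines this with the fact that a permutation takes distinct values. For a suitable $x$, the $r-1$ heaviest permutations alone must then resolve the scale of the $(r+1)$-st. This leads to a Fibonacci recursion.

**Theorem 5.** *For all $k\ge1$, with $\varphi=(1+\sqrt5)/2$,*

$$1+\delta_k(n)\ge\frac{n^{\varphi^{-k}/7}}{2000\,k}.$$

*Proof.* We may assume $n\ge8$. Put $w=1+\delta_k(n)$ and $B=1000kw$. By Bertrand's postulate, there is a prime $M$ with $\sqrt n/3\le M\le\sqrt{n/2}$. For $a\in[M-1]$, let $I_a=\{2M(a-1)+1,\dots,2Ma\}$. Choose $p=p(x)$ so that

$$p_i-i\equiv-\frac{ai}M\pmod 1\qquad\text{for every }a\text{ and every odd }i\in I_a .$$

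Let $\sum_{j=1}^k\lambda_j\sigma_j$ be within distance $\delta_k(n)$ of $p$. Repeating permutations if necessary, assume $\lambda_1\ge\dots\ge\lambda_k>0$. Define

$$u_j=\sigma_j-\iota,\qquad D_j=\sqrt{w/\lambda_j},\qquad D_{k+1}=\infty,\qquad V_r=\prod_{j\le r}(BD_j).$$

By (5), $s_l(\sigma_j)\le D_j^2$ for all $l$. So by Lemma 2, the average of $|u_j(i)|$ over the $M$ odd jobs of any $I_a$ is at most $4D_j+2D_j^2/M$.

**Claim.** *If $1\le r\le k$ and $V_r\le M$, then $r<k$ and $D_{r+1}\le BV_{r-1}$.*

Choose $a\in[M-1]$ with $|a/M-\lambda_r|\le1/M$, and take averages over the odd jobs of $I_a$. For $j\le r$ we have $D_j\le M$, so the average of $|u_j(i)|$ is at most $6D_j$. The average of

$$e_i=\Big|p_i-i-\sum_{j\le r}\lambda_ju_j(i)\Big|$$

is at most

$$\frac{\delta_k(n)}M+\sum_{j>r}\Big(\frac{4w}{D_j}+\frac{2w}M\Big)\le4kw\Big(\frac1{D_{r+1}}+\frac1M\Big).$$

By Markov's inequality, at least $M/2$ of these jobs satisfy both

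$$|u_j(i)|\le24kD_j\ \text{ for all }j\le r,\qquad e_i\le16kw\Big(\frac1{D_{r+1}}+\frac1M\Big).$$

Call them *good*. Modulo 1, we have $-a\sigma_r(i)/M\equiv p_i-i-(a/M)u_r(i)$. So for a good job, the point $-a\sigma_r(i)/M$ of $\mathbb R/\mathbb Z$ is within distance

$$\eta=40kw\Big(\frac1{D_{r+1}}+\frac{D_r}M\Big)$$

of $\sum_{j<r}\lambda_ju_j(i)$. Over the good jobs, this last sum takes at most $\prod_{j<r}(48kD_j+1)\le V_{r-1}$ values.

On the other hand, the values $\sigma_r(i)$ of the good jobs are distinct, and they lie among at most $2M+48kD_r\le3M$ consecutive integers. Since $M$ is prime, the points $-a\sigma_r(i)/M$ include at least $M/6$ distinct multiples of $1/M$ modulo 1. Hence $M/6\le V_{r-1}(2\eta M+1)$, which implies

$$2\le\frac{BV_{r-1}}{D_{r+1}}+\frac{V_r}M .$$

The last term is at most 1, and the claim follows.

Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers, and suppose that $B^{2F_{k+2}}\le M$. Put $U_r=B^2V_r$. Then $U_0=B^2$, and $U_1\le B^4$ because $\lambda_1\ge1/k$. Whenever the claim applies, it gives $U_{r+1}\le U_rU_{r-1}$. By induction, $U_r\le B^{2F_{r+2}}\le M$ for all $r\le k$. For $r=k$, this contradicts the claim.

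Therefore $B^{2F_{k+2}}>\sqrt n/3$, and so $(2B)^{4F_{k+2}}>n$. The theorem follows from $4F_{k+2}\le4\varphi^{k+1}\le7\varphi^k$. □

For errors below a constant, a volume argument shows that the halving in Lemma 1 is essentially optimal.

**Theorem 6.** *If $k\le N/2$, then $\delta_k(n)\ge2^{-k-2k^2/N}/(10^4k)$.*

*Proof.* Take $\varepsilon>\delta_k(n)$ and put $\eta=13k\varepsilon$. We may assume $\eta<1$. Let $x\in[0,1]^N$, and let $\sum_j\lambda_j\sigma_j$ be a mixture of at most $k$ permutations, with positive weights, within distance $\varepsilon$ of $p(x)$.

If $\lambda_j>\varepsilon$, then (5) forces $s_l(\sigma_j)=0$ for all even $l$. So $\sigma_j$ preserves every pair $\{2i-1,2i\}$, and the odd coordinates of $\sigma_j-\iota$ are 0 or 1.

If $\lambda_j\le\varepsilon$, put $D=\sqrt{\varepsilon/\lambda_j}\ge1$. By (5) and Lemma 2(1), $t_l(\sigma_j)\le D$ for even $l$. Hence $t_l(\sigma_j)\le D+1\le2D$ for all $l$. Lemma 2(3) gives

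$$\lambda_j\|\sigma_j-\iota\|_1\le4n\lambda_jD\le12N\varepsilon.$$

It follows that $x$ is within $\ell_1$-distance $\eta N$ of a point in the column span of an $N\times k$ matrix with entries in $\{0,1\}$. That point has norm at most $2N$.

There are $2^{kN}$ such matrices. In each span, the ball of radius $2N$ has an $\eta N$-net of size at most $(1+4/\eta)^k\le(5/\eta)^k$. An $\ell_1$-ball of radius $2\eta N$ in $\mathbb R^N$ has volume $(4\eta N)^N/N!\le(11\eta)^N$. The balls of this radius around the net points cover $[0,1]^N$, so

$$1\le2^{kN}(5/\eta)^k(11\eta)^N.$$

Thus $\eta^{1-k/N}\ge2^{-k}/25$. Since $1/(1-k/N)\le1+2k/N\le2$, we get $\eta\ge2^{-k-2k^2/N}/625$. Now let $\varepsilon$ decrease to $\delta_k(n)$. □

We can now combine the upper and lower bounds.

**Corollary 7.** *Let $n\ge4$.*

1. *If $2\le\varepsilon\le\sqrt n$ and $L=\log n/\log\varepsilon$, then*
$$\Big(\frac1{\log\varphi}-o(1)\Big)\log L\le\kappa(n,\varepsilon)\le2\log L+O(1),$$
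*where $o(1)$ tends to 0 as $L\to\infty$.*
2. *If $0<\varepsilon\le2$, then $\kappa(n,\varepsilon)=\Theta(\min\{n,\ \log\log n+\log(2/\varepsilon)\})$.*
3. *For fixed $c>0$, we have $\kappa(n,n^{-c})=c\log n\pm O(\log\log n)$.*
4. *For all $T$, we have $\kappa(n,n^2/\sqrt T)-2\le k^*(n,T)\le\kappa(n,n^2/\sqrt T)$.*

*Proof.* Write $k=\kappa(n,\varepsilon)$. For part 1, use Theorem 2 with $j=\lceil\log L\rceil$ and $h=0$. Conversely, Theorem 5 gives $L\le7\varphi^k(13+\log k)$.

For the upper bounds in parts 2 and 3, use $j=\lceil\log\log n\rceil$ and $h=\lceil\log(2/\varepsilon)\rceil$, together with $k\le n$. For the lower bounds, part 1 gives $k\ge\kappa(n,2)=\Omega(\log\log n)$. Also, Theorem 6 shows that either $k>N/2$ or

$$k+2k^2/N+\log(10^4k)\ge\log(1/\varepsilon).$$

For part 4, put $\varepsilon=n^2/\sqrt T$. Theorem 4 and (1) give $\kappa(n,4\varepsilon)\le k^*(n,T)\le\kappa(n,\varepsilon)$. Lemma 1 gives $\kappa(n,\varepsilon)\le\kappa(n,4\varepsilon)+2$. □

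Since $\kappa(n,\varepsilon)$ is nonincreasing in $\varepsilon$, this proves every row of the table in Section 1.

## 5. Conclusion

We have determined, up to a constant factor, how many permutations are needed to approximate the permutahedron at each accuracy, and hence how many a player needs for optimal regret at each horizon. A constant number suffices for $T\le n^{4-\gamma}$, and $\Theta(\log\log n)$ are needed at $T=n^4$.

Two gaps remain. The additive constant in Theorem 2 is large, so the improvement over repeated halving is asymptotic. Also, the coefficient of $\log\log n$ is only known to lie between $1/\log\varphi\approx1.44$ and $2$. It would be interesting to know whether the Fibonacci recursion of Theorem 5 can be attained.
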